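# Sharp Vertex Viscosity on the Birkhoff Polytope

Claude

*Autonomous unpublished manuscript*

### The Exponent 4/3, an Exact 1/t Law, and Traps on Faces

**Abstract.** Manifold-constrained hyper-connections learn an $n\times n$ doubly stochastic matrix through Sinkhorn-normalized logits. Li, Sha and Yang proved that gradient flow on these logits changes each log-entry at a speed of at most $4n^3\|\nabla f\|_\infty\varepsilon$, where $\varepsilon$ measures the proximity to a permutation. We strengthen this theorem in three ways. First, we replace $4n^3$ by $\min\{4n(n-1),54n^{4/3}\}$, and we prove that the exponent $4/3$ is optimal. For the $\ell_1$ distance we obtain a bound with no dependence on $n$. Second, we prove converse bounds for every $n$. At an attracting vertex the excess loss is asymptotic to $(n-1)/t$, and a balanced start leaves any other nondegenerate vertex in time $\Theta(1/\varepsilon)$. It follows that the flow solves every generic assignment problem from every start. Third, for $n\ge6$ a face can stop the flow: a strongly convex quadratic loss has a non-optimal limit that attracts an open set of starts.

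**Keywords:** doubly stochastic matrices, Sinkhorn normalization, gradient flow, electrical networks, hyper-connections

## 1 Introduction

Hyper-connections (Zhu et al., 2025) give a Transformer $n$ residual streams and a learned matrix that mixes them. In the manifold-constrained version (Xie et al., 2026), this mixer is $H=\mathrm{SK}(\exp W)$, the doubly stochastic scaling of exponentiated logits. The permutation matrices lie at infinity in these coordinates, and the gradient becomes small near them. This regime occurs in practice: Zhao et al. (2026) report trained mixers close to the identity.

Li, Sha and Yang (2026), cited below as LSY, call this slowdown *vertex viscosity*. Their Theorem 5.3 states that gradient flow on $W$ satisfies

$$\Big|\frac{d}{dt}\log H_{ij}\Big|\le 4n^3\,G\,\varepsilon(H). \tag{1}$$

Here $G$ bounds the entries of the loss gradient, and $\varepsilon(H)$ is the largest entry outside the nearest permutation. Hence $1/\varepsilon$ changes by at most $4n^3G$ per unit of time.

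This leaves three questions. What is the true dependence on $n$? Does the flow move as fast as (1) permits? Does it reach a minimizer? LSY leave the constant open, and they prove that the rate $1/t$ is attained only for $n=2$.

**Contributions.**

1. **Sharp viscosity (Section 3).** The best constant in (1) has order $n^{4/3}$ (Theorems 3.3 and 3.4). Our bound is smaller for every $n\ge2$. At $n=4$ it is $48$, against $256$ in (1) and $192$ in the proof of LSY.
2. **The exact rate (Section 4).** For every $C^1$ loss, we compute the limit of $t(H(t)-P)$ at an attracting vertex $P$ (Theorem 4.1). We bound the escape time from the other nondegenerate vertices on both sides (Theorem 4.2). Global convergence for generic linear losses follows (Corollary 4.3).
3. **Traps (Section 5).** For $n\ge6$, strong convexity does not imply global convergence (Theorem 5.1). On the simplex, convexity suffices.

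**Related work.** For softmax policy gradient, Agarwal et al. (2021) prove global convergence, and Mei et al. (2020) and Liu et al. (2024) prove upper and lower bounds of order $1/t$. Convergence can fail when linear features restrict the logits (Mei et al., 2023). In our trap the logits are unrestricted. Its proof uses a gradient inequality of the type of Mei et al. (2020).

Section 3 measures an edge by the distance between its ends in an ordering of the nodes. This device comes from the study of acyclic flows (Karger and Levine, 1998; Bernstein et al., 2024). Other $\ell_1$ bounds for electrical flows use expansion (Kelner and Maymounkov, 2009) or an average over source edges (Schild et al., 2018). The Lyapunov function of Section 4 is a version of the potential of Karmarkar (1984). We differentiate it with a radial and tangential splitting, as Lyu and Li (2020) do for normalized margins.

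## 2 Setting and notation

**The polytope.** Let $n\ge2$. Let $\mathcal B_n$ be the set of doubly stochastic matrices, and $\mathcal B_n^\circ$ the set of positive ones. By the Birkhoff–von Neumann theorem, $\mathcal B_n$ is the convex hull of the permutation matrices $P_\pi$. We write $E_{ij}$ for the matrix units, $J=\mathbf 1\mathbf 1^\top$, and $Q=I-J/n$. The operations $\odot,\oslash,\exp,\log$ and the norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ are entrywise. Put

$$\varepsilon_\pi(H)=\max_{i,\ j\ne\pi(i)}H_{ij},\qquad \mu_\pi(H)=\sum_{i,\ j\ne\pi(i)}H_{ij}=\tfrac12\|H-P_\pi\|_1 .$$

Let $\varepsilon(H)$ and $\mu(H)$ be the minima of these quantities over $\pi$.

**Additive fits.** Let $\mathcal T$ be the space of matrices with zero row and column sums. Its orthogonal complement is $\mathfrak s=\{a\mathbf 1^\top+\mathbf 1b^\top\}$. For $H\in\mathcal B_n^\circ$ and a matrix $Y$, let $m\in\mathfrak s$ minimize $\sum H_{ij}(Y_{ij}-m_{ij})^2$, and define

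$$\operatorname{res}_HY=Y-m,\qquad A_HY=H\odot\operatorname{res}_HY .$$

By the normal equations, $\operatorname{res}_HY$ is the only $R\in Y+\mathfrak s$ with $H\odot R\in\mathcal T$.

**The flow.** Let $\Phi(W)=\mathrm{SK}(\exp W)$ be the exact scaling. We use the following facts from LSY (Lemmas 4.1 and 4.2). The map $\Phi$ is smooth and onto $\mathcal B_n^\circ$. Its differential at $W$ is $A_{\Phi(W)}$. The operator $A_H$ is self-adjoint and has kernel $\mathfrak s$.

Let $f$ be $C^1$ near $\mathcal B_n$. A *trajectory* is $H(t)=\Phi(W(t))$, where $\dot W=-\nabla(f\circ\Phi)(W)$. Write $r=\operatorname{res}_H\nabla f(H)$ and $g=H\odot r$. The facts above give

$$\dot W=-g,\qquad \frac d{dt}\log H=-\operatorname{res}_Hg,\qquad \frac d{dt}f(H)=-\|g\|_F^2. \tag{2}$$

The field $g$ is continuous and bounded, so trajectories exist for all $t\ge0$. Let $G$ be any bound on $\|\nabla f(H(t))\|_\infty$ over the time interval under consideration.

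## 3 Sharp vertex viscosity

LSY bound the two least-squares fits in (2) separately. We treat them together. Since $A_H$ is self-adjoint,

$$\frac d{dt}\log H_{pq}=-\langle A_HZ,\nabla f(H)\rangle,\qquad Z:=A_HE_{pq}/H_{pq}. \tag{3}$$

So we must bound $\|A_HZ\|_1$. Put $S_1(Y)=\sum H_{ij}|Y_{ij}|$ and $S_2(Y)=\sum H_{ij}Y_{ij}^2$.

**Lemma 3.1 (Interpolation).** *For all $H\in\mathcal B_n^\circ$, $Y$ and $\pi$,*

$$\|A_HY\|_1\le 2S_1(Y)+6\big(n^2\varepsilon_\pi S_1(Y)S_2(Y)\big)^{1/3},\qquad \|A_HY\|_1\le2\sqrt{\mu_\pi S_2(Y)} .$$

**Lemma 3.2 (Unit currents).** *The matrix $Z$ in (3) satisfies $\|Z\|_\infty\le1$ and $\|Z\|_1\le2n$. For every $\pi$,*

$$\sum_i(1-H_{i\pi(i)})\,|Z_{i\pi(i)}|\le10\,n\,\varepsilon_\pi(H).$$

A bound on each term separately would give order $n^2\varepsilon_\pi$. The gain of a factor $n$ here is the main step.

*Proof sketch.* The matrix $E_{pq}-Z$ is a unit electrical current on the bipartite graph with conductances $H$. Sort the $2n$ nodes by potential. The current advances by fewer than $2n$ positions in total. But current through the edge $(i,\pi(i))$ must advance by order $(1-H_{i\pi(i)})/\varepsilon_\pi$ positions on that edge and the adjacent ones.

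**Theorem 3.3 (Sharp viscosity).** *Let $\kappa_n=\min\{4n(n-1),\,54n^{4/3}\}$. Every trajectory satisfies*

$$\Big|\frac d{dt}\log H_{ij}\Big|\le G\,\min\{\kappa_n\,\varepsilon(H),\ 4\mu(H)\}\quad\text{for all }i,j, \tag{4}$$

$$\Big|\frac1{\varepsilon(H(t))}-\frac1{\varepsilon(H(0))}\Big|\le\kappa_nGt,\qquad \Big|\frac1{\mu(H(t))}-\frac1{\mu(H(0))}\Big|\le4Gt. \tag{5}$$

*The bounds (5) also hold for $\varepsilon_\pi$ and $\mu_\pi$, for each fixed $\pi$.*

**Theorem 3.4 (The exponent is optimal).** *Let $n\ge5$. There are a linear loss $f$ and a start such that*

$$\frac1{\varepsilon(H(t))}-\frac1{\varepsilon(H(0))}>\frac{n^{4/3}}{900}\,\|\nabla f\|_\infty\,t$$

*for all small $t>0$. For the loss $-f$, the same holds with the left side negated.*

Thus the order $n^{4/3}$ cannot be improved in (4), or in either direction of (5).

*Proof sketch.* Arrange about $3k^3$ streams in a ring of $k+3$ layers, one of which is a single stream. A bounded cost, accumulated around the ring, drives a circulation of order $k^4\varepsilon$. All of it passes through the single stream.

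## 4 The exact rate near a vertex

Call a vertex $P$ *nondegenerate* if $\langle\nabla f(P),P'-P\rangle\ne0$ for every other vertex $P'$. Call it *attracting* if all these numbers are positive. Column permutations commute with $\Phi$, so we state the results for $P=I$.

**Theorem 4.1 (Approach).** *Let $I$ be attracting. The function*

$$X\mapsto\langle\nabla f(I),X\rangle-\frac1n\sum_{i\ne j}\log X_{ij}$$

*has a unique minimizer $X^*$ among the $X\in\mathcal T$ with positive off-diagonal entries. Every trajectory that comes sufficiently close to $I$ satisfies*

$$t\,(H(t)-I)\to X^*,\qquad t\,\big(f(H(t))-f(I)\big)\to n-1 .$$

The constant $n-1$ depends on neither the loss nor the start. For $f(H)=\langle J-I,H\rangle$ we get $X^*=-Q$, so $t\,\varepsilon(H(t))\to1/n$. LSY (Section 8) simulate a small perturbation of this loss with $n=4$, and they measure $t\varepsilon\approx0.26$.

**Theorem 4.2 (Escape).** *Let $I$ be nondegenerate and not attracting. There are $\varepsilon_1,b>0$, depending only on $f$ and $n$, with the following property. Suppose that $\varepsilon_0:=\varepsilon_{\mathrm{id}}(H(0))<\varepsilon_1$. Let $K\ge1$ be the ratio of $\varepsilon_0$ to the geometric mean of the off-diagonal entries of $H(0)$. Then the first time $T$ with $\varepsilon_{\mathrm{id}}(H(T))=\varepsilon_1$ satisfies*

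$$\frac1{\kappa_nG}\Big(\frac1{\varepsilon_0}-\frac1{\varepsilon_1}\Big)\le T\le\frac{bK^b}{\varepsilon_0}.$$

So $T=\Theta(1/\varepsilon_0)$ for balanced starts, that is, for bounded $K$. If $W(0)$ is a multiple of $I$, then $K=1$.

*Proof sketch for both theorems.* Divide $f(H)-f(I)$ by the geometric mean of the off-diagonal entries. To leading order, this ratio decreases unless all off-diagonal entries of $g$ are equal. At an attracting vertex, equality singles out the direction $X^*$. At any other nondegenerate vertex, equality is impossible while $f(H)\ge f(I)$. The loss then falls below $f(I)$, and the flow must leave.

**Corollary 4.3 (Generic assignment problems).** *Let $f(H)=\langle C,H\rangle$ take distinct values at the vertices. Then every trajectory converges to the optimal permutation, and $f(H(t))-\min_{\mathcal B_n}f\sim(n-1)/t$.*

## 5 Traps on faces

By Theorem 4.2, a nondegenerate vertex with a descent direction only delays the flow. A point on a larger face can hold it forever.

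**Theorem 5.1 (A non-optimal limit).** *Let $n\ge6$. There are a matrix $B$, a point $\bar H\in\mathcal B_n$, and a nonempty open set $\mathcal U\subset\mathcal B_n^\circ$ with the following properties. The point $\bar H$ does not minimize $f(H)=\frac12\|H-B\|_F^2$ on $\mathcal B_n$. Every trajectory of $f$ that starts in $\mathcal U$ converges to $\bar H$.*

*Proof sketch.* The loss rewards $H_{11}$ and penalizes at least $n$ other entries of the first row and column. These entries are $O(1/t)$. While its own logit is bounded above, the normalization forces $H_{11}=O(t^{-n/(n-1)})$. The gradient of that logit is then integrable, so the logit stays bounded.

**Remark 5.2 (No such trap on the simplex).** Let $p=\mathrm{softmax}(w)$ and $N=\sum_ie^{w_i}$, and let $f$ be convex with minimizer $p^*$. Gradient flow on $w$ gives

$$\frac d{dt}e^{-w_i}=\frac{\partial_if-\langle p,\nabla f\rangle}{N},\qquad\text{hence}\qquad \frac d{dt}\sum_ip_i^*e^{-w_i}\le-\frac{f(p)-f(p^*)}N .$$

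If $\int dt/N$ were finite, each $w_i$ would be bounded below. Since $\sum_iw_i$ is constant, $N$ would then be bounded, which is a contradiction. So $\int dt/N=\infty$, and the nonincreasing loss tends to $f(p^*)$.

## 6 Conclusion

The viscosity constant of the Sinkhorn-logit flow has order $n^{4/3}$ for the largest off-permutation entry, and it is bounded for the $\ell_1$ distance. The rate $1/t$ is attained at every attracting vertex, with an explicit limit. Generic linear losses are minimized from every start, but strongly convex losses need not be.

**AI use statement.** An AI system derived and wrote this paper. It ran no experiments, and the proofs have not been machine-checked.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods. arXiv:1908.00261.
- A. Bernstein, J. Blikstad, T. Saranurak, T.-W. Tu (2024). Maximum flow by augmenting paths in $n^{2+o(1)}$ time. arXiv:2406.03648.
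- D. Karger, M. Levine (1998). Finding maximum flows in undirected graphs seems easier than bipartite matching. STOC.
- N. Karmarkar (1984). A new polynomial-time algorithm for linear programming. *Combinatorica* 4.
- J. Kelner, P. Maymounkov (2009). Electric routing and concurrent flow cutting. arXiv:0909.2859.
- X. Li, Z. Sha, C. Yang (2026). The Birkhoff geometry of manifold-constrained hyper-connections. arXiv:2610.06653.
- J. Liu, W. Li, K. Wei (2024). Elementary analysis of policy gradient methods. arXiv:2404.03372.
- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392.
- J. Mei et al. (2023). Ordering-based conditions for global convergence of policy gradient methods. NeurIPS; arXiv:2504.02130.
- A. Schild, S. Rao, N. Srivastava (2018). Localization of electrical flows. arXiv:1708.01632.
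- Z. Xie et al. (2026). mHC: Manifold-constrained hyper-connections.
- P. Zhao, X. Li, X. Yu, W. Guo, Z. Dong (2026). How does mHC use its residual streams? arXiv:2609.05309.
- D. Zhu et al. (2025). Hyper-connections. ICLR.

---

# Appendix

**Roadmap.** Appendix A sets up the electrical network. Appendix B proves all results in numbered steps. Appendix C states the limits and open problems.

## A Preliminary lemmas

Form a graph whose $2n$ nodes are the rows and the columns. The cell $(i,j)$ is an edge of conductance $H_{ij}$. For nodes $x,y$, write $H_{xy}$ for their conductance. It is zero for two rows or two columns.

Given $Y$, write its fit as $m_{ij}=u(\text{row }i)-u(\text{column }j)$, and let $\theta=H\odot m$. Then

$$A_HY=H\odot Y-\theta .$$

The edge $xy$ carries the *current* $H_{xy}|u(x)-u(y)|$, which is the corresponding entry of $|\theta|$. Sort the nodes so that $u$ is nondecreasing, with ties broken arbitrarily. The words "above" and "below" refer to this order. Let $\rho(x,y)$ be the distance between the positions of $x$ and $y$, and let $\rho_{ij}$ be this distance for the edge $(i,j)$.

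**Lemma A.1 (Cuts).** *We have $\|\theta\|_\infty\le S_1(Y)$ and $\sum\rho_{ij}|\theta_{ij}|\le(2n-1)S_1(Y)$.*

*Proof.* Cut the order at one of its $2n-1$ gaps, and let $\chi$ be the indicator of the upper part. The matrix $D_{ij}=\chi(\text{row }i)-\chi(\text{column }j)$ is in $\mathfrak s$, so $\langle\theta,D\rangle=\langle H\odot Y,D\rangle\le S_1(Y)$. Since $D_{ij}\theta_{ij}\ge0$, the left side is the sum of $|\theta_{ij}|$ over the edges that cross the cut. The edge $(i,j)$ crosses $\rho_{ij}\ge1$ cuts. ∎

**Lemma A.2 (A Chebyshev-type inequality).** *If $\omega_1,\omega_2,\ldots\in[0,\varepsilon]$ and $0\le s_1\le s_2\le\cdots$ are finite sequences, then*

$$\Big(\sum_k\omega_k\Big)\Big(\sum_k\omega_ks_k\Big)\le2\varepsilon\sum_kk\,\omega_ks_k .$$

*Proof.* The left side is at most $\sum_{k,l}\omega_k\omega_ls_{\max(k,l)}\le2\sum_k\omega_ks_k\sum_{l\le k}\omega_l$. ∎

## B Proofs

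### B.1 Proofs for Section 3

In the first three proofs, permute the columns so that $\pi=\mathrm{id}$. Write $\varepsilon=\varepsilon_{\mathrm{id}}(H)$, $\mu=\mu_{\mathrm{id}}(H)$, and $d_i=1-H_{ii}\le n\varepsilon$.

**Proof of Lemma 3.1.** We may assume $Y\ne0$.

⟨1⟩1. $\|A_HY\|_1\le2\sum_{i\ne j}|(A_HY)_{ij}|$.

*Proof:* The rows of $A_HY$ sum to zero.

⟨1⟩2. $S_2(m)+S_2(\operatorname{res}_HY)=S_2(Y)$.

*Proof:* The fit is an orthogonal projection for the weights $H$.

⟨1⟩3. For every real $k>0$,

$$\sum_{i\ne j}|\theta_{ij}|\le\frac{2nS_1(Y)}k+\sqrt{2nk\,\varepsilon S_2(Y)} .$$

*Proof:* By Lemma A.1, the edges with $\rho_{ij}>k$ contribute at most the first term. At most $2nk$ edges have $\rho_{ij}\le k$. The off-diagonal ones among them have total conductance at most $2nk\varepsilon$. Apply Cauchy–Schwarz and ⟨1⟩2 to $\sum H_{ij}|m_{ij}|$ over these edges.

⟨1⟩4. Q.E.D.

*Proof:* The minimum of $\alpha/k+\beta\sqrt k$ over $k>0$ is $3(\alpha\beta^2/4)^{1/3}$. So ⟨1⟩3 gives $\sum_{i\ne j}|\theta_{ij}|\le3(n^2\varepsilon S_1(Y)S_2(Y))^{1/3}$, and ⟨1⟩1 gives the first bound. For the second, use ⟨1⟩1, and apply Cauchy–Schwarz and ⟨1⟩2 to $\sum_{i\ne j}H_{ij}|(\operatorname{res}_HY)_{ij}|$. ∎

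**Proof of Lemma 3.2.** Use the network for $Y=E_{pq}/H_{pq}$. Then $S_1(Y)=1$ and $Z=E_{pq}-\theta$.

⟨1⟩1. $\|Z\|_\infty\le1$ and $\|Z\|_1\le2n$.

*Proof:* Lemma A.1 gives $\|\theta\|_\infty\le1$ and $\|\theta\|_1\le2n-1$. Since $\langle Z,m\rangle=0$, we have $m_{pq}=\langle\theta,m\rangle\ge0$. So $\theta_{pq}\in[0,1]$.

For a node $x$, let $\Lambda^+(x)$ be the sum of $\rho(x,y)H_{xy}|u(x)-u(y)|$ over the nodes $y$ above $x$. Define $\Lambda^-(x)$ with the nodes below $x$, and put $\Lambda=\Lambda^++\Lambda^-$.

⟨1⟩2. Let $i\notin\{p,q\}$. Let $x$ be the lower and $x'$ the upper of the two nodes row $i$ and column $i$. Then $d_i|\theta_{ii}|\le2\varepsilon(\Lambda(x)+\Lambda(x'))$.

*Proof:* Put $\iota=|\theta_{ii}|$, and assume $\iota>0$. Split $d_i=d^-+d^+$ into the conductances of the off-diagonal edges that go down and up from $x$.

- ⟨2⟩1. The edges that go down from $x$ carry a total current of at least $\iota$. The edges that go up from $x'$ carry a total current $\iota'\ge\iota$.

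  *Proof:* The matrix $\theta$ has the same row and column sums as $E_{pq}$. So at each of $x$ and $x'$, the upward and downward edges carry equal totals. The edge $xx'$ carries $\iota$.

- ⟨2⟩2. $d^-\iota\le2\varepsilon\Lambda^-(x)$.

  *Proof:* Let $y_k$ be the $k$-th node below $x$. Apply Lemma A.2 with $\omega_k=H_{xy_k}$ and $s_k=u(x)-u(y_k)$, and use ⟨2⟩1.

- ⟨2⟩3. $d^+\iota\le2\varepsilon(\Lambda^+(x)+\Lambda^+(x'))$.

  *Proof:* Let $y_k$ be the $k$-th node above $x$. Put $s_k=\max\{u(y_k)-u(x'),0\}$. Put $\omega_k=0$ if $y_k=x'$, and otherwise
  $$\omega_k=H_{xy_k}+(\iota/\iota')H_{x'y_k}.$$
  At most one of these two terms is nonzero, because the graph is bipartite. So $\omega_k\le\varepsilon$. The first terms give $\sum\omega_k\ge d^+$, and the second terms give $\sum\omega_ks_k\ge\iota$.

  We have $s_k\le u(y_k)-u(x)$. If $s_k>0$, then $k=\rho(x,x')+\rho(x',y_k)$. Therefore
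  $$\sum_kk\omega_ks_k\le\big[\Lambda^+(x)-\iota\rho(x,x')\big]+\frac{\iota}{\iota'}\big[\Lambda^+(x')+\iota'\rho(x,x')\big]\le\Lambda^+(x)+\Lambda^+(x').$$
  Apply Lemma A.2.

- ⟨2⟩4. Q.E.D. Add ⟨2⟩2 and ⟨2⟩3.

⟨1⟩3. Q.E.D.

*Proof:* By Lemma A.1, $\sum_x\Lambda(x)\le4n$. So by ⟨1⟩2 the indices $i\notin\{p,q\}$ contribute at most $8n\varepsilon$. By ⟨1⟩1, the indices $p$ and $q$ contribute at most $2n\varepsilon$. ∎

**Proof of Theorem 3.3.** Take $Z$ from (3), and put $Y_{ij}=Z_{ij}-Z_{ii}$. Then $Y$ has zero diagonal. Also $A_HY=A_HZ$, because $Y-Z\in\mathfrak s$.

⟨1⟩1. $S_1(Y)\le12n\varepsilon$ and $S_2(Y)\le\min\{16n\varepsilon,4\mu\}$.

*Proof:* By Lemma 3.2, $S_1(Y)\le\varepsilon\|Z\|_1+\sum_id_i|Z_{ii}|\le2n\varepsilon+10n\varepsilon$. Since $\|Z\|_\infty\le1$, we have $Y_{ij}^2\le3|Z_{ij}|+|Z_{ii}|\le4$. Multiply by $H_{ij}$ and sum over $i\ne j$.

⟨1⟩2. $\|A_HZ\|_1\le\min\{54n^{4/3}\varepsilon,\ 4\mu\}$.

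*Proof:* Lemma 3.1 gives the bounds $(24n+6\cdot192^{1/3}n^{4/3})\varepsilon$ and $4\mu$. For $n\ge2$ we have $24n<19.1\,n^{4/3}$. Also $6\cdot192^{1/3}<34.7$.

⟨1⟩3. The bound (4) holds.

*Proof:* Use (3), ⟨1⟩2, and $\mu\le n(n-1)\varepsilon$. The permutation $\pi$ was arbitrary.

⟨1⟩4. Q.E.D.

*Proof:* The function $1/\varepsilon_\pi=\min_{j\ne\pi(i)}1/H_{ij}$ is locally Lipschitz in $t$. Where it is differentiable, its derivative equals that of a minimizing term. By (4), this derivative has absolute value at most $\kappa_nG$. Summing (4) with the weights $H_{ij}$ gives $|\dot\mu_\pi|\le4G\mu_\pi^2$. This proves (5) for fixed $\pi$. A maximum over $\pi$ keeps the Lipschitz constants. ∎

**Proof of Theorem 3.4.** Let $k\ge1$ be the largest integer with $3k^3+2\le n$. Then $n\le3(k+1)^3+1\le25k^3$, so $k^4/12>n^{4/3}/900$.

Partition $\{1,\dots,n\}$ into a singleton $\{v\}$ and layers $V_0,\dots,V_{k+2}$ with

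$$V_0=\{z\},\qquad |V_1|\ge k^3,\qquad |V_2|=\dots=|V_{k+1}|=k^2,\qquad |V_{k+2}|=k^3 .$$

Put $V_{k+3}=V_0$. Let $U_s$ be constant on $V_s\times V_{s+1}$ and zero elsewhere, with entry sum one. Define

$$U=\sum_{s=0}^{k+2}U_s,\qquad h=k^3U+(k^4-k^3)\sum_{s=1}^{k+1}(U_s+U_s^\top)+2(E_{zv}+E_{vz}).$$

For small $\eta>0$, let

$$H=I+\eta\big(h-\operatorname{diag}(h\mathbf 1)\big),\qquad \Gamma=\eta k^4\big(U-\operatorname{diag}(U\mathbf 1)\big).$$

In this proof, $O(\cdot)$ refers to $\eta\to0$ with $n$ fixed.

⟨1⟩1. $H\in\mathcal B_n$ and $\Gamma\in\mathcal T$. We have $H_{zv}=H_{vz}=2\eta$, and all other off-diagonal entries are at most $\eta$.

*Proof:* For $i\in V_s$, row $i$ and column $i$ of $U$ both sum to $1/|V_s|$. The matrix $h-k^3U$ is symmetric. So $U\mathbf 1=U^\top\mathbf 1$ and $h\mathbf 1=h^\top\mathbf 1$. For $s\in\{0,k+2\}$, the block $V_s\times V_{s+1}$ of $h$ has mass $k^3$ on at least $k^3$ cells. The other blocks between consecutive layers have mass at most $k^4$ on at least $k^4$ cells, or are zero.

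⟨1⟩2. The map $H'\mapsto\operatorname{res}_{H'}$ extends continuously to $H$, with the same characterization.

*Proof:* The bipartite support graph of $H$ is connected. So $m\mapsto\sum H_{ij}m_{ij}^2$ is positive definite on $\mathfrak s$.

⟨1⟩3. There is $C$ with $\|C\|_\infty\le3$ and $A_HC=\Gamma$.

*Proof:* Put $a_z=a_v=0$. For $i\in V_s$ with $1\le s\le k+2$, put $a_i=-k+2k(s-1)/(k+1)$. Let $C_{ij}=\Gamma_{ij}/H_{ij}+a_j-a_i$ on the support of $H$, and $C_{ij}=0$ elsewhere. Then $H_{ij}(C_{ij}+a_i-a_j)=\Gamma_{ij}$ for all cells, so $A_HC=\Gamma$. On the support, the entries of $C$ are:

- $k-k=0$ on $V_0\times V_1$ and on $V_{k+2}\times V_0$;
- $1+2k/(k+1)$ on $V_s\times V_{s+1}$, for $1\le s\le k+1$;
- $-2k/(k+1)$ on $V_{s+1}\times V_s$, for $1\le s\le k+1$;
- $0$ at $(z,v)$ and $(v,z)$, and $O(\eta)$ on the diagonal.

⟨1⟩4. The matrix $\ell=-\operatorname{res}_H\Gamma$ satisfies $\ell_{zv}=\ell_{vz}=-\eta k^4/2+O(\eta^2)$.

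*Proof:* By (4) and continuity, $\ell=O(\eta)$. Since $H\odot\ell\in\mathcal T$, the diagonal of $\ell$ is $O(\eta^2)$. Row $v$ and column $v$ give $2\eta\ell_{vz}=-H_{vv}\ell_{vv}=2\eta\ell_{zv}$. Since $\ell+\Gamma\in\mathfrak s$,

$$\ell_{zv}+\ell_{vz}-\ell_{zz}-\ell_{vv}=\Gamma_{zz}+\Gamma_{vv}-\Gamma_{zv}-\Gamma_{vz}=-\eta k^4 .$$

⟨1⟩5. Q.E.D.

*Proof:* Take $f=\langle C,\cdot\rangle$ and the start $(1-\delta)H+\delta J/n$. For small $\delta$ and $t$, step ⟨1⟩1 gives

$$1/\varepsilon(H(t))=\min\{1/H_{zv}(t),\,1/H_{vz}(t)\}.$$

The two terms are equal at $t=0$. By (2) and ⟨1⟩2–⟨1⟩4, both initial derivatives tend to $k^4/4+O(\eta)$ as $\delta\to0$. So they exceed $3n^{4/3}/900$ if we choose $\eta$, and then $\delta$, small enough. The loss $-f$ reverses both derivatives. ∎

### B.2 Proofs for Section 4

Let $I$ be nondegenerate. Put $C=\nabla f(I)$ and $\Delta=\min_{P\ne I}|\langle C,P-I\rangle|>0$, where $P$ ranges over the vertices. Write $\varepsilon=\varepsilon_{\mathrm{id}}(H)$. Constants $c>0$ and implied constants depend only on $f$ and $n$, and they may change between lines. Estimates in $\varepsilon$ are uniform over $H\in\mathcal B_n^\circ$ as $\varepsilon\to0$. Define

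$$F=f(H)-f(I),\qquad \lambda=-\frac{\operatorname{tr}g}{n-1},\qquad g^\perp=g+\lambda Q,\qquad s=\frac{\langle Q,\log H\rangle}{n-1},\qquad V=e^sF .$$

Expanding $\langle Q,\log H\rangle$ shows that $e^{-s}$ is $1+O(\varepsilon)$ times the geometric mean of the off-diagonal entries. In particular, $e^s\varepsilon\ge1/2$ near $I$.

**Lemma B.1 (Local estimates).** *For small $\varepsilon$:*

*(a) $\|A_HY\|_1=O(\varepsilon\|Y\|_\infty)$ for every $Y$, and $r_{ii}=O(\varepsilon)$;*

*(b) $\|g\|_F=\Theta(\varepsilon)$;*

*(c) $F=(n-1)\lambda+o(\varepsilon)$;*

*(d) along a trajectory, $\dot V=e^s\big(-\|g^\perp\|_F^2+o(\varepsilon^2)\big)$.*

*Proof.*

⟨1⟩1. Part (a) holds.

*Proof:* Apply the second bound of Lemma 3.1 to the matrix $(Y_{ij}-Y_{ii})$. This gives $\|A_HY\|_1\le4\mu_{\mathrm{id}}\|Y\|_\infty$. Hence $g=O(\varepsilon)$, and $r_{ii}=g_{ii}/H_{ii}=O(\varepsilon)$.

⟨1⟩2. Part (b) holds.

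*Proof:* Write $H$ as a convex combination of vertices. The vertices other than $I$ have total weight at least $\varepsilon$, so some $P\ne I$ has weight at least $\varepsilon/n!$. On the supports of $P$ and $I$ we get $|r_{ij}|\le n!\|g\|_F/\varepsilon$. Therefore

$$\Delta/2\le|\langle\nabla f(H),P-I\rangle|=|\langle r,P-I\rangle|\le2n\cdot n!\,\|g\|_F/\varepsilon .$$

⟨1⟩3. Part (c) holds.

*Proof:* Since $f$ is $C^1$, we have $F=\langle r,H-I\rangle+o(\varepsilon)$. Here $\langle r,H\rangle=\sum g_{ij}=0$, and $\operatorname{tr}r=\operatorname{tr}g+O(\varepsilon^2)$ by (a).

⟨1⟩4. Q.E.D.

*Proof:* We have $Q\in\mathcal T$, $\langle Q,g\rangle=\operatorname{tr}g$, and $\|Q\|_F^2=n-1$. So $\|g\|_F^2=(n-1)\lambda^2+\|g^\perp\|_F^2$, and (2) gives $\dot s=\lambda$. Hence $\dot V=e^s(\lambda F-\|g\|_F^2)$. Insert (c) to get (d). ∎

**Proof of Theorem 4.1.**

⟨1⟩1. The minimizer $X^*$ exists and is unique. Put $r^*_{ii}=0$, and $r^*_{ij}=1/(nX^*_{ij})$ for $i\ne j$. Then $C-r^*\in\mathfrak s$ and $\langle C,X^*\rangle=n-1$.

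*Proof:* A decomposition of $H$ into vertices gives $\langle C,H-I\rangle\ge\Delta\varepsilon$. Take $H=I+\eta X$ with small $\eta$ to get $\langle C,X\rangle\ge\Delta\max_{i\ne j}X_{ij}$ on the domain, which contains $-Q$. So the objective tends to infinity at the boundary and at infinity. It is strictly convex, and $C-r^*\in\mathfrak s$ is its stationarity condition. Finally, $\langle C,X^*\rangle=\langle r^*,X^*\rangle=n-1$.

⟨1⟩2. If a trajectory comes close enough to $I$, then $F=\Theta(\varepsilon)=\Theta(1/t)$ as $t\to\infty$.

*Proof:* The inequality in ⟨1⟩1 gives $F=\Theta(\varepsilon)$ near $I$. Since $F$ decreases, the trajectory stays near $I$. By (2) and Lemma B.1(b), $\frac d{dt}(1/F)=\Theta(1)$.

Put $y_{ij}=H_{ij}/X^*_{ij}$ for $i\ne j$. Let $M_1\ge M_0\ge M_{-1}$ be the arithmetic, geometric and harmonic means of these numbers. Let $\gamma$ be the geometric mean of the off-diagonal entries of $X^*$, and put $\Psi=\log(\gamma V/(n-1))$.

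⟨1⟩3. $F=(1+o(1))(n-1)M_1$ and $\Psi=\log(M_1/M_0)+o(1)$.

*Proof:* We have $M_1=\Theta(\varepsilon)$ and $F=\langle r^*,H-I\rangle+o(\varepsilon)=(n-1)M_1+o(\varepsilon)$. Also $e^{-s}=(1+o(1))\gamma M_0$.

⟨1⟩4. Along any sequence with $H\to I$ and $\|g^\perp\|_F/\varepsilon\to0$, we have $\Psi\to0$.

*Proof:* By Lemma B.1(c) and ⟨1⟩3, $g_{ij}=\lambda/n+g^\perp_{ij}=(1+o(1))M_1/n$ for $i\ne j$. Since $r_{ii}\to0$,

$$n-1=\langle C,X^*\rangle=\langle r,X^*\rangle+o(1)=\sum_{i\ne j}\frac{g_{ij}}{y_{ij}}+o(1)=(1+o(1))(n-1)\frac{M_1}{M_{-1}}+o(1).$$

So $M_1/M_{-1}\to1$, and hence $M_1/M_0\to1$.

⟨1⟩5. Along the trajectory, $y_{ij}/M_1\to1$ for all $i\ne j$.

*Proof:* Fix $\eta>0$. By ⟨1⟩4 there is $c_\eta>0$ such that, close enough to $I$, $\Psi\ge\eta$ implies $\|g^\perp\|_F\ge c_\eta\varepsilon$. By Lemma B.1(d) and ⟨1⟩2, there is $c'_\eta>0$ such that $\dot\Psi\le-c'_\eta/t$ at all large times with $\Psi\ge\eta$. Since $\int dt/t$ diverges, $\Psi$ falls below $\eta$, and it cannot cross this level again.

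So $\limsup\Psi\le0$, and $\log(M_1/M_0)\to0$ by ⟨1⟩3. This logarithm is the average of $x-1-\log x$ over the numbers $x=y_{ij}/M_1$. Each term is nonnegative, and it tends to zero only if $x\to1$.

⟨1⟩6. Along the trajectory, $g=-M_1Q+o(\varepsilon)$.

*Proof:* Let $Y=-M_1Q\oslash H$. Then $A_HY=-M_1Q$, because $H\odot Y\in\mathcal T$. By ⟨1⟩5, $Y\to r^*$. Also

$$g-A_HY=A_H\big(\nabla f(H)-C+r^*-Y\big),$$

which is $o(\varepsilon)$ by Lemma B.1(a).

⟨1⟩7. Q.E.D.

*Proof:* By ⟨1⟩3 and ⟨1⟩6, $\frac d{dt}(1/F)=\|g\|_F^2/F^2\to1/(n-1)$. So $tF\to n-1$ and $tM_1\to1$. By ⟨1⟩5, $tH_{ij}\to X^*_{ij}$ for $i\ne j$. The row sums give the diagonal. ∎

**Proof of Theorem 4.2.** The lower bound is (5). For the upper bound, choose $\varepsilon_1$ so small that the estimates below hold for $\varepsilon\le\varepsilon_1$, and consider times $t<T$. By (5), there is $L=L(f,n)>0$ with $1/\varepsilon(t)\le1/\varepsilon_0+Lt$.

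⟨1⟩1. If $F\ge0$, then $\|g^\perp\|_F\ge c\varepsilon$.

*Proof:* Some vertex $P$ has $\langle r,P-I\rangle\le-\Delta/2$. The diagonal of $r$ is $O(\varepsilon)$, so $r_{ij}<0$ for some $i\ne j$. Then $\lambda/n+g^\perp_{ij}=g_{ij}<0$, which gives $\lambda\le n\|g^\perp\|_F$. Lemma B.1(c) and $F\ge0$ give $\lambda\ge-o(\varepsilon)$. So $\|g\|_F=O(\|g^\perp\|_F)+o(\varepsilon)$. Apply Lemma B.1(b).

⟨1⟩2. There is $b_1=b_1(f,n)\ge1$ such that $F(t)<0$ whenever $t\ge T_1:=b_1K^{b_1}/\varepsilon_0$.

*Proof:* Suppose $F(t)\ge0$. Then $F\ge0$ on $[0,t]$. On this interval, $\dot V\le-ce^s\varepsilon^2$ by ⟨1⟩1 and Lemma B.1(d). Also $1\le1+V=O(e^s\varepsilon)$. So $\frac d{dt}\log(1+V)\le-c\varepsilon$, and integration gives

$$0\le\log(1+V(0))-\frac cL\log(1+L\varepsilon_0t).$$

Since $1+V(0)=O(K)$, we get $\varepsilon_0t=O(K^{L/c})$.

⟨1⟩3. If $T>2T_1$, then $F(2T_1)\le-c/T_1$.

*Proof:* We have $T_1\ge1/\varepsilon_0$, so $\varepsilon\ge c/T_1$ on $[T_1,2T_1]$. Integrate $\dot F\le-c\varepsilon^2$ over this interval, and use ⟨1⟩2.

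⟨1⟩4. Q.E.D.

*Proof:* Assume $T>2T_1$. On $[2T_1,T)$ we have $F<0$ and $\dot F\le-c\varepsilon^2\le-cF^2$. So the positive function $1/|F|$ decreases at a rate of at least $c$. By ⟨1⟩3 it starts at $O(T_1)$. Hence $T=O(T_1)$. ∎

**Proof of Corollary 4.3.** Every vertex is nondegenerate.

⟨1⟩1. Some vertex is a limit point of the trajectory.

*Proof:* By (2), $\int_0^\infty\|g\|_F^2\,dt<\infty$. Choose $t_k\to\infty$ with $g(t_k)\to0$ and $H(t_k)\to\bar H$. Then $r(t_k)\to0$ on the support of $\bar H$. If $\bar H$ is not a vertex, this support contains two distinct permutations $P,P'$. Then $\langle C,P-P'\rangle=\langle r(t_k),P-P'\rangle\to0$, which contradicts the hypothesis.

⟨1⟩2. The trajectory converges to this vertex.

*Proof:* Take the vertex to be $I$, and fix a small $\delta>0$. By (5), a passage from $\varepsilon=\delta$ to $\varepsilon=2\delta$ takes time at least $1/(2\delta\kappa_nG)$. By Lemma B.1(b), each passage lowers $f$ by a fixed amount. So there are finitely many passages. With ⟨1⟩1, this gives $\limsup\varepsilon\le2\delta$.

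⟨1⟩3. Q.E.D.

*Proof:* By Theorem 4.2 the limit is attracting, and hence optimal. Apply Theorem 4.1. ∎

### B.3 Proof for Section 5

**Proof of Theorem 5.1.** Let $a=n-3$. Split the rows and the columns into consecutive blocks of sizes $1,a,2$. Define $\bar H$ and $C$ to be constant on each block, with the values

$$\bar H:\ \begin{pmatrix}0&0&\frac12\\[2pt]0&\frac{2a-1}{2a^2}&\frac1{4a}\\[2pt]\frac12&\frac1{4a}&\frac18\end{pmatrix},\qquad C:\ \begin{pmatrix}-1&1&0\\1&0&0\\0&0&0\end{pmatrix}.$$

Let $B=\bar H-C$. Let $\beta$ be the sum of the entries of $H$ over the $2a\ge n$ cells where $C=1$. Put $\alpha=1/(n-1)$, and

$$F=f(H)-f(\bar H)=\tfrac12\|H-\bar H\|_F^2+\beta-H_{11},\qquad w=\big(Q(\log H)Q\big)_{11}.$$

All constants in this proof depend only on $n$.

⟨1⟩1. $\bar H$ is in $\mathcal B_n$ and does not minimize $f$.

*Proof:* The matrix $\bar H$ is symmetric and nonnegative, and its rows sum to one. Also $\langle\nabla f(\bar H),I-\bar H\rangle=\langle C,I-\bar H\rangle=-1$.

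⟨1⟩2. There is $\delta>0$ such that, on $\mathcal R=\{H\in\mathcal B_n^\circ:\|H-\bar H\|_F\le\delta,\ w\le1\}$,

$$H\ge\bar H/2,\qquad H_{11}=O(\beta^{1+\alpha}),\qquad F\ge\tfrac12\|H-\bar H\|_F^2+\tfrac12\beta>0 .$$

*Proof:* The first claim holds for small $\delta$. By the definition of $w$,

$$(n-1)^2\log H_{11}=n^2w+(n-1)\sum_{j>1}\log(H_{1j}H_{j1})-\sum_{i,j>1}\log H_{ij}.$$

The last sum is bounded, because $\bar H_{ij}>0$ for $i,j>1$. In the first sum, at least $n$ entries are at most $\beta$, and the others are at most one. So $(n-1)^2\log H_{11}\le n(n-1)\log\beta+O(1)$, which is the second claim. After decreasing $\delta$, we have $H_{11}\le\beta/2$. This gives the third claim.

⟨1⟩3. On $\mathcal R$, $\dot F\le-F^2/n^2$.

*Proof:* By convexity and $H\ge\bar H/2$,

$$F\le\langle r,H-\bar H\rangle=\sum_{ij}g_{ij}\big(1-\bar H_{ij}/H_{ij}\big)\le\|g\|_1\le n\|g\|_F .$$

Apply (2).

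⟨1⟩4. There is $b>0$ such that $w+bF^\alpha$ does not increase while the trajectory is in $\mathcal R$.

*Proof:* The map $X\mapsto QXQ$ is zero on $\mathfrak s$ and fixes $\mathcal T$. So (2) gives $\dot w=-g_{11}$. With $p=q=1$ in (3), we have $g_{11}=H_{11}\langle Z,\nabla f(H)\rangle$. By Lemma 3.2 and ⟨1⟩2, $|\dot w|=O(H_{11})=O(F^{1+\alpha})$. By ⟨1⟩3, $\frac d{dt}F^\alpha\le-\alpha F^{1+\alpha}/n^2$.

⟨1⟩5. Let $F_0=\min\{\delta^2/2,\ b^{-1/\alpha}\}$. The open set

$$\mathcal U=\{H\in\mathcal B_n^\circ:\ \|H-\bar H\|_F<\delta,\ w<0,\ F<F_0\}$$

is nonempty.

*Proof:* Let $H'$ be the average of the $P_\pi$ with $\pi(1)\ne1$. Its only zero entry is $H'_{11}$. For small $\eta>0$, the matrix $H''=(1-\eta)\bar H+\eta H'$ satisfies the first and third inequalities. For $(1-\eta')H''+\eta'I$, we have $w\to-\infty$ as $\eta'\downarrow0$.

⟨1⟩6. Q.E.D.

*Proof:* Start in $\mathcal U$. While the trajectory is in $\mathcal R$, steps ⟨1⟩2–⟨1⟩4 give

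$$\|H-\bar H\|_F^2\le2F(0)<\delta^2,\qquad w\le w(0)+bF(0)^\alpha<1 .$$

So the trajectory never leaves $\mathcal R$. By ⟨1⟩3, $F(t)\le n^2/t$. By ⟨1⟩2, $H(t)\to\bar H$. ∎

## C Discussion

### C.1 Limits

Like Theorem 5.3 of LSY, these results concern gradient flow with the exact Sinkhorn map. They do not cover Adam or truncated iterations. Theorem 3.4 is a worst-case statement over short times, and the constants $1/900$ and $54$ are not optimized. Section 4 assumes nondegeneracy, and the constants in Theorem 4.2 are not explicit.

### C.2 Open problems

1. *Four streams.* Theorem 5.1 needs $n\ge6$. Can a convex loss have a non-optimal limit for $n=4$?
2. *The uniform start.* Can a strongly convex loss trap the trajectory that starts at $J/n$?
3. *Ties.* Does Corollary 4.3 hold when the optimal permutation is unique but other vertices have equal cost?
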